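# Random rates of convergence for the smoothed local Hill estimator tuned by a stability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes and Stupfler (2014) estimate a conditional tail index by an average of local Hill estimators. They choose the number of order statistics by minimizing the variance of the estimates over a moving window. We determine what this rule selects, assuming a monotone second-order condition with parameter $\rho<0$, Hölder regularity in the covariate, a sufficiently small deterministic bandwidth and a minimal window length. For a fixed window length, the error behaves like a power of the local sample size, and we find the limit law of the exponent. It is nondegenerate when $\rho<-1/2$. The limiting probability that the error does not vanish is 0 if $\rho\le-1$, is 1 if $\rho\ge-1/2$, and is an explicit number in $(0,1)$ otherwise. Growing windows can restore consistency when $\rho<-3/5$, but not when $\rho>-3/5$.

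**AMS Subject Classifications:** 62G32, 62G20, 62G05, 60G15, 60J65.

**Keywords:** Conditional tail index, threshold selection, stability region, planar Brownian motion, Poisson limit.

## 1 Introduction

A distribution is heavy-tailed when its survival function is regularly varying with index $-1/\gamma<0$. The usual estimator of $\gamma$, due to Hill [11], depends on a number $k$ of top order statistics. Practitioners plot it against $k$ and read off its value where the plot looks flat. Resnick and Stărică [15] proposed averaging consecutive Hill estimators to make such a region easier to see.

Gardes and Stupfler [9] used a local version of this average when a random covariate is present. They proved uniform consistency and asymptotic normality for deterministic $k$. In their numerical work, however, $k$ minimizes the empirical variance of $2w+1$ consecutive estimates, and their theorems do not cover that choice.

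Several other selection rules have optimality guarantees: see Drees and Kaufmann [8], Danielsson *et al.* [6], Boucheron and Thomas [5], Lederer *et al.* [13], and the review of Belzile and Davison [2]. Less is known about rules that mimic the inspection of a plot. The closest result is due to Wager [17], who penalizes the squared slope of a smooth plot and shows that the minimizer is finite for the limiting Gaussian process. For a minimum distance rule, Drees *et al.* [7] study the random limit of the selected sample fraction under exact Pareto tails, and Bhattacharya *et al.* [3] prove consistency. We know of no limit theory for the moving variance rule, with or without a covariate.

This paper asks where the most stable point of the smoothed local Hill plot lies. The smooth Gaussian limit of the plot does not answer this question. The lower end of the average in [9] is an integer part, which adds a small sawtooth to the plot. A short window is flat only if both the slope and the amplitude of the sawtooth are small. These two quantities move locally like a planar Brownian motion, which never hits the origin but approaches it more closely than any power of time (Spitzer [16]). The rule selects one of these accidental near-returns.

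Under the assumptions of Section 3, we obtain the resulting limit law for the *exponent* of the error, and the limiting probability of failure. In [7] and [17], randomness in the selection only affects constants. We also identify window lengths for which the rule attains the optimal exponent.

Section 2 defines the estimator and Section 3 states the results. Section 4 applies them to the model simulated in [9]. Section 5 contains the proofs, except those of the lemmas, which are in the Appendix.

## 2 Estimation of the conditional tail index

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times(0,\infty)$, and fix $x\in\mathbb R^d$. Denote by $q(\cdot|x')$ the inverse of the conditional survival function $\overline F(\cdot|x')$. Our model is:

**$(\mathcal M)$** $X$ has a density which is continuous and positive at $x$. For $x'$ near $x$, the function $q(\cdot|x')$ is continuously differentiable on $(0,1)$ and
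$$g(\alpha|x'):=-\alpha\,\partial_\alpha\log q(\alpha|x')=\gamma(x')+\Delta(1/\alpha|x')>0,$$
where $\gamma(x')>0$ and $\Delta(t|x')\to0$ as $t\to\infty$.

Let $h=h_n$ be a deterministic bandwidth and $m=M_n(x,h)$ the number of covariates in the ball $B(x,h)$. Let $Z_1\ge\dots\ge Z_m$ be the corresponding responses. Fix $a\in(0,1)$ and put $b=1-a$, $k_a=\lfloor bk\rfloor$ and $N_k=k-k_a+1$. The estimator of [9] is
$$\widehat\gamma(k)=\frac1{N_k}\sum_{l=k_a}^kH(l),\qquad H(l)=\frac1{l-1}\sum_{i=1}^{l-1}\log\frac{Z_i}{Z_l},\qquad 2/b\le k\le m.$$

The half-width $w=w(m)$ of the window is a deterministic integer-valued function of $m$. We always assume that
$$2w\min(a,b)\ge1.\tag{1}$$
For the value $a=3/7$ used in [9], this means $w\ge2$.

Fix $\theta\in(0,1]$. An integer $k$ is *admissible* if $k-w\ge2/b$ and $k+w\le\theta m$. We assume that such integers exist for large $m$. Let $V(k)$ be the empirical variance of the values $\widehat\gamma(l)$, $|l-k|\le w$, and let $K$ be its smallest admissible minimizer. The final estimator and its truncated error are
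$$\widehat\gamma^*=\operatorname{median}\{\widehat\gamma(l):|l-K|\le w\},\qquad e_n=\min(1,|\widehat\gamma^*-\gamma(x)|).$$
For $\theta=1$, this is step 1 of the procedure in [9, Section 4]. We do not study step 2, which selects the bandwidth.

## 3 Main results

The first assumption is the second-order condition of [9], with monotonicity required on the whole range.

**(A1)** $\Delta(\cdot|x)$ is monotone on $(1,\infty)$, and $|\Delta(\cdot|x)|$ is regularly varying with index $\rho<0$. If $\theta=1$, then $\Delta(\cdot|x)>0$.

Put $\kappa=-2\rho/(1-2\rho)$. Bias and standard deviation are balanced at $k=m^{\kappa+o(1)}$, where the error is $m^{-\kappa/2+o(1)}$. We call $\kappa/2$ the optimal exponent; see Hall and Welsh [10]. The next two assumptions ensure that localization does not degrade it.

**(A2)** There is $\beta>0$ such that, for each $\alpha_0<1$, all $x'$ near $x$ and all $\alpha,\alpha'\le\alpha_0$,
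$$|g(\alpha'|x')-g(\alpha|x)|+\left|\log\frac{q(1/2|x')}{q(1/2|x)}\right|\le C_{\alpha_0}\left(\|x'-x\|^\beta+|\log(\alpha'/\alpha)|\right).$$

**(A3)** $nh^d\to\infty$ and $h^\beta\le(nh^d)^{-\kappa/2+o(1)}$.

To describe the limit, let
$$\chi=\frac{a}{3\sqrt{a^2-(1-a)\log^2(1-a)}},$$
and let $(\Theta,\Psi)$ take values in $\{(u,z):3<z<4,\ z/4\le u<1\}$, with law
$$\mathbb P(\Psi\le z)=\left(4-\frac{12}z\right)^{\chi},\qquad\mathbb P(\Theta\le u\mid\Psi=z)=\frac{(z-3)u}{z-3u}\quad(z/4\le u\le1).\tag{2}$$
This law depends only on $a$, and $\Theta$ has support $[3/4,1]$. For $0\le\tau<\kappa$, define
$$(\Theta^*,\Psi^*)=\begin{cases}\big(3\tau+(\kappa-3\tau)\Theta,\ 9\tau+(\kappa-3\tau)\Psi\big)&\text{if }\tau<\kappa/3,\\(\kappa,\ 4\kappa-3\tau)&\text{if }\tau\ge\kappa/3.\end{cases}$$

**Theorem 1.** *Assume $(\mathcal M)$, (A1)–(A3) and (1). Let $w=m^{\tau+o(1)}$ with $0\le\tau<\kappa$, and exclude the boundary case $\tau=4\kappa-2\ge\kappa/3$. Then*
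$$\left(\frac{\log K}{\log m},\ \frac{-2\log e_n}{\log m}\right)\xrightarrow{d}\begin{cases}(\Theta^*,\Theta^*)&\text{if }\Psi^*>2-2\tau,\\(1,0)&\text{otherwise.}\end{cases}$$
*Moreover, $\mathbb P(e_n>\varepsilon)\to\mathbb P(\Psi^*<2-2\tau)$ for every sufficiently small $\varepsilon>0$.*

For a fixed window, $\tau=0$ and the theorem gives
$$\mathbb P(e_n>\varepsilon)\longrightarrow\begin{cases}0&\text{if }\rho\le-1,\\\left(\dfrac{4(1+\rho)}{1-2\rho}\right)^{\chi}&\text{if }-1<\rho<-1/2,\\1&\text{if }\rho\ge-1/2.\end{cases}$$
Even when $\rho\le-1$, the error is then of order $m^{-\kappa\Theta/2}$ on the logarithmic scale. The rule loses a random fraction of the optimal exponent, of up to one quarter.

Balls around distinct points are eventually disjoint, and the local samples are independent given their sizes. The limits at finitely many points are therefore independent. In particular, the rate varies from point to point within one sample, even if $\rho$ is constant.

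The second result describes what can be gained by choosing the window.

**Theorem 2.** *Assume $(\mathcal M)$, (A1)–(A3) and (1).*

*(i) For $w$ as in Theorem 1, $\widehat\gamma^*$ is consistent if and only if $1-3\kappa/2\le\tau<4\kappa-2$. It satisfies $e_n=m^{-\kappa/2+o_{\mathbb P}(1)}$ if and only if $\kappa/3\le\tau<4\kappa-2$. In particular, $\tau=2/11$ gives consistency for every $\rho<-3/5$.*

*(ii) If $\rho>-3/5$, there is $\varepsilon>0$ such that, for every choice of the function $w$,*
$$\liminf_{n\to\infty}\mathbb P(e_n>\varepsilon)\ge\mathbb P(\Psi<2/\kappa)>(8/11)^\chi.$$

The smallest achievable probability of failure thus jumps at $\rho=-3/5$. We leave this value itself open.

## 4 Application to the Burr model

The simulations of [9] use $a=3/7$, a uniform covariate on $[0,1]$ and the Burr model
$$\overline F(y|x)=\left(1+y^{-\rho/\gamma(x)}\right)^{1/\rho},\qquad g(\alpha|x)=\frac{\gamma(x)}{1-\alpha^{-\rho}}.$$
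If $\gamma$ is Lipschitz, $nh\to\infty$ and $h=O(n^{-\kappa/(2+\kappa)})$, our assumptions hold at every $x\in(0,1)$ with $\theta=1$. Here $\chi\approx2.080$ and $(8/11)^\chi\approx0.516$. Table 1 covers the three values of $\rho$ considered in [9].

| $\rho$ | Optimal exponent | Fixed $w$: probability of failure | Fixed $w$: range of the exponent otherwise | $\tau<\kappa$ giving the optimal exponent |
|---|---|---|---|---|
| $-0.8$ | $4/13$ | $0.086$ | $(1/4,\,4/13)$ | $[8/39,\,6/13)$ |
| $-1$ | $1/3$ | $0$ | $(1/4,\,1/3)$ | $[2/9,\,2/3)$ |
| $-1.2$ | $6/17$ | $0$ | $(9/34,\,6/17)$ | $[4/17,\,12/17)$ |

Table 1: Limiting behavior for $a=3/7$.

The choice $w\approx m^{1/3}$ attains the optimal exponent in all three cases, and whenever $\rho<-7/10$. In [9], the window covers 5% of the local sample, so that $w$ is at most about 12 for $n=1000$. That proportion is unsuitable as $n$ grows, since it forces $K$ to be of order $m$. Our limits are taken on a logarithmic scale, and we make no claim about their accuracy at $n=1000$.

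## 5 Proofs

Since $M_n(x,h)/(nh^d)$ converges in probability to a positive constant, it suffices to work conditionally on $M_n(x,h)=m$, for an arbitrary deterministic sequence $m\asymp nh^d$.

We drop $x$ from $\gamma$, $\Delta$ and $g$. The letters $c,C$ denote positive constants. We write $u\preceq v$, or $u=O^*(v)$, if $|u|\le m^{o(1)}v$, where the $o(1)$ is deterministic and uniform in the indices involved. Put
$$\eta=h^\beta\log m\preceq m^{-\kappa/2},\qquad A(t)=|\Delta(m/t)|+\eta.$$
Let $\theta_0=\theta$ if $\theta<1$. Otherwise $\theta_0<1$ is a constant chosen in the proof of Proposition 2.

### 5.1 Proof of the limit theorem

Propositions 1 and 2 evaluate $V$ in the ranges where noise and bias respectively dominate. Proposition 3 describes the near-returns of the planar process. We begin with a Gaussian approximation.

The local responses are independent, with the law of $Y$ given $X\in B(x,h)$. Let $q_n$ be the inverse of its survival function and $g_n(\alpha)=-\alpha(\log q_n)'(\alpha)$. We may write $Z_i=q_n(U_i)$, where $U_1<\dots<U_m$ are uniform order statistics.

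**Lemma 1.** *For each $\alpha_0<1$ and large $m$, $|g_n-g|\le C\eta$ on $[m^{-4},\alpha_0]$.*

Set $\delta=g_n-\gamma$ on $[m^{-4},1)$ and $\delta=g-\gamma$ on $(0,m^{-4})$. Given a Brownian motion $W$, define
$$W_n(t)=W(t)+\frac1\gamma\int_0^t\delta(v/m)\,dv,\qquad\widetilde H(t)=\gamma+\gamma\frac{W_n(t)}t,\qquad\widetilde G(t)=\frac1{at}\int_{bt}^t\widetilde H(v)\,dv.$$

**Lemma 2.** *One can construct $W$ and an event $\mathcal G$ of probability $1-O(m^{-2})$ on which, for $1\le k\le m$ and $0\le t,t'\le m$,*
$$U_1\ge m^{-4},\qquad|mU_k-k|\le C\sqrt k\log m,\qquad|W(t)-W(t')|\le C\sqrt{(1+|t-t'|)\log m},$$
*and, for $2\le k\le\theta_0m$,*
$$|H(k)-\widetilde H(k)|\le(\log m)^C\left(k^{-1}+k^{-1/2}A(k)\right).$$

Choose $k^*=m^{\kappa+o(1)}$ such that, with the last constant $C\geq1$,
$$\eta+(\log m)^Ck^{-1/2}=o(|\Delta(m/k)|)\quad\text{uniformly in }bk^*/2\le k\le\theta_0m.\tag{3}$$
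This is possible by a diagonal argument, because (3) holds with $k^*=m^{\kappa+\epsilon}$ for each small $\epsilon>0$. Note that $\sqrt{k^*}A(4k^*)\preceq1$.

The normalized slope, sawtooth amplitude and error are
$$D(t)=\frac{\sqrt t}\gamma\big[\widetilde H(t)-b\widetilde H(bt)-a\widetilde G(t)\big],\quad T(t)=\frac{\sqrt t}\gamma\big[\widetilde H(bt)-\widetilde G(t)\big],\quad R(t)=\frac{\sqrt t}\gamma\big[\widetilde G(t)-\gamma\big].$$
Put $\xi=(D,T)$ and observe that $tR'=R/2+D/a$. On $\mathcal G$ we have $|W_n(t)-W_n(t')|\preceq\sqrt{1+|t-t'|}$ on $[0,4k^*]$. Hence, for $1\le t\le t'\le\min(2t,4k^*)$,
$$|\xi(t)|+|R(t)|+|tR'(t)|\preceq1,\qquad|\xi(t')-\xi(t)|\preceq\sqrt{(1+t'-t)/t}.\tag{4}$$
Also, $\widetilde H$ varies by $O^*(1/k)$ over bounded distances within $[k_a,k+1]$. Lemma 2 therefore gives, on $\mathcal G$,
$$|H(k)-\widetilde H(k)|\preceq1/k,\qquad|\widehat\gamma(k)-\widetilde G(k)|\preceq1/k\qquad(k\le4k^*).\tag{5}$$

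Let $\xi^0=(D^0,T^0)$ and $R^0$ be defined with $W$ in place of $W_n$. Put $\zeta(s)=\xi^0(e^s)$, $L=\log(1/b)$ and $\lambda=3\chi/2$.

**Lemma 3.** *(i) The process $\zeta$ is stationary and Gaussian, and its restrictions to intervals at mutual distances at least $L$ are independent. The covariance matrix of $(\xi^0(t),R^0(t))$ is nonsingular and does not depend on $t$.*

*(ii) For small $\varepsilon$ and every deterministic $\mu:[0,1]\to\mathbb R^2$ whose supremum norm and Lipschitz constant are at most $\varepsilon^{-1/3}$,*
$$\mathbb P\Big(\min_{[0,1]}|\zeta+\mu|\le\varepsilon\Big)\le\frac C{\log(1/\varepsilon)}.$$

*(iii) Let $\mathcal K_\varepsilon$ be either the centered disc of radius $\varepsilon$ or the segment $\{0\}\times[-\varepsilon,\varepsilon]$. For each $\ell>0$, as $\varepsilon\to0$,*
$$\mathbb P\big(\zeta\text{ visits }\mathcal K_\varepsilon\text{ during }[0,\ell]\big)\sim\frac{\lambda\ell}{\log(1/\varepsilon)}.$$

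We can now evaluate the criterion in the first range. Let
$$V^*(k)=k^{-3}\big(w^2D(k)^2+T(k)^2\big)+w^3k^{-4}.$$

**Proposition 1.** *Let $w=m^{\tau+o(1)}$ with $0\le\tau\le\kappa$, and let $\epsilon>0$. With probability tending to 1, every admissible $k\le2k^*$ satisfies $V(k)\ge m^{-\epsilon}V^*(k)$, and also $V(k)\le m^\epsilon V^*(k)$ if $k\ge2w$.*

**Proof of Proposition 1** – Let $j_l=(l+1)_a-l_a\in\{0,1\}$. The definition of $\widehat\gamma$ gives
$$N_{l+1}\big(\widehat\gamma(l+1)-\widehat\gamma(l)\big)=\begin{cases}H(l+1)-\widehat\gamma(l)&\text{if }j_l=0,\\H(l+1)-H(l_a)&\text{if }j_l=1.\end{cases}\tag{6}$$
By (5), on $\mathcal G$,
$$\widehat\gamma(l+1)-\widehat\gamma(l)=\frac\gamma{al^{3/2}}\big[D(l)+(b-j_l)T(l)\big]+O^*(l^{-2}).$$
Now $b-j_l=\{b(l+1)\}-\{bl\}$, where braces denote fractional parts. Summing and using (4), we obtain for $|l-k|\le w\le k/2$
$$\widehat\gamma(l)-\widehat\gamma(k)=\frac\gamma{ak^{3/2}}\big[(l-k)D(k)+(\{bl\}-\{bk\})T(k)\big]+O^*(w^{3/2}k^{-2}).\tag{7}$$

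For real $D,T$, let $\sigma$ be the standard deviation of $lD+\{bl\}T$ over the window. By (1), this sequence has at least $wa$ increments equal to $D+bT$ and at least $wb$ equal to $D-aT$. The sum of its squared increments is at most $4(2w+1)\sigma^2$, so $\sigma\ge c|T|$. The triangle inequality gives $cw|D|-|T|\le\sigma\le w|D|+|T|$. Thus $\sigma\asymp w|D|+|T|$, and (7) yields
$$V(k)\preceq V^*(k)\preceq V(k)+w^3k^{-4}\qquad(k\ge2w).\tag{8}$$
By (4), the second inequality also holds for $k<2w$. It remains to show, for every $\epsilon>0$, that with probability tending to 1,
$$V(k)\ge m^{-\epsilon}w^3k^{-4}\quad\text{for all admissible }k\le2k^*.\tag{9}$$

*The case $\tau=0$.* Suppose that $\mathcal G$ occurs and $V(k)\le m^{-2\epsilon}k^{-4}$. Then
$$|\widehat\gamma(k+1)-\widehat\gamma(k)|\preceq m^{-\epsilon}k^{-2},\tag{10}$$
and (8) gives $|\xi(k)|\preceq k^{-1/2}$. By (5), the event
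$$\mathcal C_k=\big\{|H(k)-\widehat\gamma(k)|+|H(k_a)-\widehat\gamma(k)|\le m^{\epsilon/4}/k\big\}$$
then occurs. Conversely, $|\xi(k)|\preceq m^{\epsilon/4}k^{-1/2}$ on $\mathcal C_k\cap\mathcal G$, so Lemma 3(i) gives $\mathbb P(\mathcal C_k)\preceq m^{\epsilon/2}/k$.

The event $\mathcal C_k$ depends only on $U_1,\dots,U_k$. Given these variables, the density of $U_{k+1}$ is at most $2m$ on $[m^{-4},Ck(\log m)/m]$, an interval which contains $U_{k+1}$ on $\mathcal G$. On this interval,
$$\frac{\partial\widehat\gamma(k+1)}{\partial U_{k+1}}=\frac{g_n(U_{k+1})}{N_{k+1}U_{k+1}}\ge\frac{cm}{k^2\log m}.$$
The conditional probability that $U_{k+1}$ lies in the interval and (10) holds is therefore $O^*(m^{-\epsilon})$. Summing over $k$ gives a total probability $O^*(m^{-\epsilon/2})$. Since $\epsilon$ is arbitrary, (9) follows.

*The case $\tau>0$.* Take $\epsilon<\tau$ and $p=\lfloor wm^{-\epsilon}\rfloor$. The averages $\widetilde\gamma(l)=N_l^{-1}\sum_{i=l_a}^l\widetilde H(i)$ satisfy (6) with $\widetilde H$ in place of $H$. Hence, on $\mathcal G$, the increments of $\widehat\gamma$ and $\widetilde\gamma$ over $p$ steps within $[k,k+w]$ differ by $O^*(pk^{-2})=o(p^{3/2}k^{-2})$.

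Given $W$ on $[0,l]$, the variable $\widetilde\gamma(l+p)-\widetilde\gamma(l)$ is Gaussian with variance
$$\frac{\gamma^2}{N_{l+p}^2}\sum_{i,i'=l+1}^{l+p}\frac{\min(i,i')-l}{ii'}\ge cp^3k^{-4}.$$
Its modulus thus exceeds $c'p^{3/2}k^{-2}$ with conditional probability at least $1/2$.

Each residue class modulo $p$ contains at least $m^\epsilon-2$ successive such increments within $[k,k+w]$. Outside an event of probability at most $m^22^{2-m^\epsilon}$, every class contains a large increment, for every $k$. On $\mathcal G$, each class then contributes at least $cp^3k^{-4}$ to $(2w+1)V(k)$. So $V(k)\ge cm^{-4\epsilon}w^3k^{-4}$, which proves (9). ∎

Let $K'$ and $K''$ be the smallest minimizers of $V$ over admissible $k\le2k^*$ and $k>2k^*$ respectively.

**Proposition 2.** *The following hold on $\mathcal G$ for large $m$, whatever the window.*

*(i) If $\rho\le-1$, then $V(K'')\ge w^2m^{-3\kappa-o(1)}$.*

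*(ii) If $\rho>-1$, there is $c_0>0$, independent of $w$, such that $K''\ge c_0m$ and the median over the window centered at $K''$ is at distance at least $c_0$ from $\gamma$. If also $w\le\theta_0m/4$, then $V(K'')\asymp w^2m^{-2}$.*

**Proof of Proposition 2** – Let $\mathcal H(t)=t^{-1}\int_0^tg(\alpha)\,d\alpha$. By monotonicity, $\mathcal H(t)-\gamma$ and $t\mathcal H'(t)=g(t)-\mathcal H(t)$ never vanish and have the sign of $\Delta$. By Karamata's theorem [4] and continuity, both are of exact order $\Delta(1/t)$ on $(0,\theta_0]$. Lemmas 1 and 2 and (3) give
$$H(i)=\mathcal H(i/m)+o(|\Delta(m/i)|)\quad\text{uniformly in }bk^*/2\le i\le\theta_0m.$$
Put $\Delta_l=\Delta(m/\min(l,\theta_0m))$. Using (6), we find that the ratios
$$\frac{l\,(\widehat\gamma(l+1)-\widehat\gamma(l))}{\Delta_l}\qquad\text{and}\qquad\frac{\widehat\gamma(l)-\gamma}{\Delta_l}\tag{11}$$
lie between two positive constants, as long as the indices stay in $[k^*,\theta_0m]$.

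If $\theta=1$, so that $\Delta>0$, the lower bounds extend to the remaining indices. Indeed, $(i-1)H(i)$ is nondecreasing. Hence $H(i)\ge\theta_0\mathcal H(\theta_0)+o(1)$ for $i>\theta_0m$, and this exceeds $\gamma+c$ if $\theta_0$ is close to 1. Moreover, for $l+1>\theta_0m$ and $l_a\le i\le l$,
$$\frac{H(i)}{H(l+1)}\le\frac{\mathcal H(\min(i/m,\theta_0))}{\theta_0\mathcal H(\theta_0)}+o(1).$$
Take $\theta_0\ge1-a/4$ and put $c_1=1-\mathcal H(1-a/2)/\mathcal H(1-a/4)>0$. The fraction on the right is at most $1/\theta_0$, and at most $(1-c_1)/\theta_0$ for $i\le(1-a/2)m$. These last indices include $l_a$ and make up at least a third of the average. Choosing also $\theta_0>1-c_1/3$, both expressions in (6) are bounded below by a positive constant, as required.

Applying (11) to the right half of the window gives $V(k)\ge cw^2\Delta_k^2/k^2$ for admissible $k>2k^*$. If $w\le\theta_0m/4$, it also gives $V(\lfloor\theta_0m/2\rfloor)\le Cw^2m^{-2}$.

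When $\rho\le-1$, we have $|\Delta_k|/k\ge m^{-3\kappa/2-o(1)}$, which proves (i). When $\rho>-1$, we have $|\Delta(1/t)|/t\to\infty$ as $t\to0$. This gives the order of $V(K'')$ and the bound $K''\ge c_0m$ if $w\le\theta_0m/4$. For larger windows, use $K''\ge w$. Finally, by (11), the $w+1$ values in the right half of the window lie on the same side of $\gamma$ and away from it, and so does the median. ∎

Let $\Pi$ be a Poisson process on $(0,\kappa)\times(0,\infty)$ with intensity $\lambda y^{-2}\,du\,dy$. For $I=[u,u']\subset(0,\kappa]$, write $m^I=[m^u,m^{u'}]$, replacing the endpoint $m^\kappa$ by $2k^*$. Define
$$J_n(I)=\sup_{t\in m^I}\big(-\log_m|\xi(t)|\big),\qquad J(I)=\sup\{y:(v,y)\in\Pi,\ v\in I\}.$$
Let $J_n'(I)$ be the first supremum restricted to the zeros of $D$.

**Proposition 3.** *For nondegenerate intervals $I_1,\dots,I_p$ with disjoint interiors, $(J_n(I_j),J_n'(I_j))_{j\le p}\xrightarrow{d}(J(I_j),J(I_j))_{j\le p}$.*

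**Proof of Proposition 3** – Suppose first that all the intervals lie in $(0,u]$ with $u<\kappa$. Since $\int_0^{m^u}\delta(v/m)^2dv\to0$, the Cameron–Martin theorem shows that the total variation distance between the laws of $W_n$ and $W$ on $[0,m^u]$ tends to 0. We may thus replace $\xi$ by $\xi^0$.

Cut logarithmic time into blocks of length $\ell$ separated by gaps of length $L$. By Lemma 3, the blocks are independent, and each contains a visit to $\mathcal K_{m^{-y}}$ with probability asymptotic to $\lambda\ell/(y\log m)$. The probability of a visit in a gap or in an incomplete block is at most $\lambda L/(y\ell)+o(1)$.

Let $m\to\infty$ and then $\ell\to\infty$. The joint distribution functions of $(J_n(I_j))$ and of $(J_n'(I_j))$ both tend to $\prod_j\exp(-\lambda|I_j|/y_j)$, which is that of $(J(I_j))$. Since $J_n'\le J_n$, their differences tend to 0 in probability.

For the endpoint $\kappa$, note that $s\mapsto(\xi-\xi^0)(e^s)$ is deterministic. For $e^s\le2k^*$, it and its derivative are bounded by $C\sqrt{k^*}A(2k^*)\preceq1$. Lemma 3(ii) then gives $\mathbb P(J_n([\kappa-\epsilon,\kappa])\ge y)\le C\epsilon/y+o(1)$. Letting $\epsilon\to0$ completes the proof. ∎

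**Proof of Theorem 1** – *Step 1: the minimum over $k\le2k^*$.* Put
$$\phi(u,y)=\min(3u+2y,\ 4u-3\tau),\qquad Q_n(I)=\max_{k\in m^I}\big(-\log_mV(k)\big).$$
For $I=[u,u']$ with $u>\tau$, Proposition 1 gives
$$\phi(u,J_n'(I))-o_{\mathbb P}(1)\le Q_n(I)\le\phi(u',J_n(I))+o_{\mathbb P}(1).$$
The upper bound uses $V^*(k)\ge\max(k^{-3}|\xi(k)|^2,w^3k^{-4})$. For the lower bound, if $D(t)=0$ and $|k-t|\le1$, then (4) gives $V^*(k)\preceq k^{-3}T(t)^2+w^3k^{-4}$.

Since $\phi$ is Lipschitz, subdividing the intervals and applying Proposition 3 shows that
$$Q_n(I)\xrightarrow{d}\sup\{\phi(v,y):(v,y)\in\Pi,\ v\in I\},\tag{12}$$
jointly for finitely many intervals $I\subset(\tau,\kappa]$.

If $\tau\ge\kappa/3$, then $\phi(u,y)=4u-3\tau$. Its supremum over $\Pi$ is $4\kappa-3\tau$, approached only as $u\to\kappa$.

If $\tau<\kappa/3$, substitute $(3\tau+(\kappa-3\tau)u,(\kappa-3\tau)y)$ for $(u,y)$. This preserves the intensity and turns $\phi$ into $9\tau+(\kappa-3\tau)\min(3u+2y,4u)$, with $u<1$. For $3<z<4$ and $z/4\le u\le1$, the mean number of points with abscissa at most $u$ at which this minimum exceeds $z$ is
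$$\Lambda(u,z)=\int_{z/4}^u\frac{2\lambda\,dv}{z-3v}=\chi\log\frac z{4(z-3u)}.$$
The function $\Lambda(1,\cdot)$ is finite and continuous, and tends to infinity as $z\downarrow3$. The maximum therefore exceeds 3, is attained at a single point, and is separated from all other values. Its distribution function is $e^{-\Lambda(1,z)}$. Given its value $z$, the abscissa has distribution function $\partial_z\Lambda(u,z)/\partial_z\Lambda(1,z)$. These are the formulas in (2).

In both cases, $\Psi^*>3\kappa-2\tau>\kappa$ almost surely. Choose $u_0>\tau$ with $4u_0-3\tau<\kappa$. By (9), the indices $k\le m^{u_0}$ are then selected with vanishing probability. Hence (12) gives
$$\big(\log_mK',\ -\log_mV(K')\big)\xrightarrow{d}(\Theta^*,\Psi^*).\tag{13}$$

*Step 2: the error at $K'$.* By (4), (5) and (7), the median over the window centered at $K'$ equals, with probability tending to 1,
$$\gamma+\gamma K'^{-1/2}\big[R(K')+O^*(m^{-u_0/2}+m^{\tau-u_0})\big].\tag{14}$$
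We claim that $|R(K')|=m^{o_{\mathbb P}(1)}$. The upper bound is in (4).

For the lower bound, take $0<y<u_0$ and a grid of mesh $m^{-y}$ in $\log t$, for $m^{u_0}\le t\le2k^*$. Suppose that $\mathcal G$ occurs and that $|D|$ and $|R|$ are both at most $m^{-y}$ at some point of this range. By (4), a neighboring grid point satisfies $|D|\preceq m^{-y/2}$ and $|R|\preceq m^{-y}$. Lemma 3(i) and a union bound show that this has probability $O^*(m^ym^{-3y/2})\to0$.

On the other hand, Proposition 1 gives $D(K')^2\le m^{3\kappa-2\tau+o_{\mathbb P}(1)}V(K')$. Therefore
$$\limsup\mathbb P\big(|R(K')|\le m^{-y}\big)\le\limsup\mathbb P\big(|D(K')|>m^{-y}\big)\le\mathbb P(\Psi^*\le3\kappa-2\tau+3y).$$
The left-hand side is nonincreasing in $y$, and the right-hand side tends to 0 as $y\downarrow0$. This proves the claim. By (14), the error at $K'$ has modulus $K'^{-1/2}m^{o_{\mathbb P}(1)}$.

*Step 3: comparison of the two ranges.* If $\rho\le-1$, then $\Psi^*>3\kappa-2\tau\ge2-2\tau$. By (13) and Proposition 2(i), $\mathbb P(K=K')\to1$.

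If $\rho>-1$, Proposition 2(ii) gives $-\log_mV(K'')\to2-2\tau$ in probability. This value is not an atom of $\Psi^*$, since the boundary case is excluded. So (13) holds jointly with the convergence of $\mathbb I\{K=K'\}$ to $\mathbb I\{\Psi^*>2-2\tau\}$. Step 2 describes the error when $K=K'$, and Proposition 2(ii) describes both $K$ and the error when $K=K''$. Both assertions follow. ∎

### 5.2 Proof of the consistency criterion

**Proof of Theorem 2** – (i) By Theorem 1, consistency is equivalent to $\Psi^*>2-2\tau$ almost surely. For $\tau\ge\kappa/3$, this reads $\tau<4\kappa-2$. For $\tau<\kappa/3$, the variable $\Psi^*$ is continuous with lower endpoint $3\kappa$, and the condition reads $\tau\ge1-3\kappa/2$.

In either case the condition forces $\kappa>6/11$, which is equivalent to
$$1-3\kappa/2<\kappa/3<4\kappa-2.$$
The two ranges therefore combine into the stated one. The second equivalence holds because $\Theta^*=\kappa$ if $\tau\ge\kappa/3$, while $\Theta^*<\kappa$ almost surely otherwise. Finally, $\rho<-3/5$ means $\kappa>6/11$, and then $1-3\kappa/2<2/11<\min(4\kappa-2,\kappa)$.

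(ii) Here $\kappa<6/11$. Take $\varepsilon<\min(c_0,1)$. Passing to subsequences, we may assume that $\log_mw\to\tau\in[0,1]$.

If $\tau<\kappa/3$, the probability of failure tends to $\mathbb P(\Psi<(2-11\tau)/(\kappa-3\tau))$. The ratio increases with $\tau$, so it is at least $2/\kappa>11/3$, and $\mathbb P(\Psi<11/3)=(8/11)^\chi$.

If $\kappa/3\le\tau<\kappa$, then $\tau>4\kappa-2$ and the probability tends to 1.

If $\tau>\kappa$, no $k\le2k^*$ is admissible. If $\tau=\kappa$, then (9) gives $V(k)\ge m^{-\kappa-o_{\mathbb P}(1)}$ for all such $k$, whereas $V(K'')=m^{2\kappa-2+o_{\mathbb P}(1)}$ is smaller. In these last two cases $\mathbb P(K=K'')\to1$, and Proposition 2(ii) concludes the proof. ∎

## Appendix

**Proof of Lemma 1** – Fix $\alpha_1\in(\max(\alpha_0,1/2),1)$. By (A2), uniformly in $x'\in B(x,h)$ and $\alpha\in[m^{-5},\alpha_1]$,
$$g(\alpha|x')\ge c,\qquad|\log q(\alpha|x')-\log q(\alpha|x)|\le C\eta.$$
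Let $\alpha\in[m^{-4},\alpha_0]$ and $y=q_n(\alpha)$. Then $y$ lies between the infimum and the supremum of $q(\alpha|\cdot)$ over the ball. Hence $\alpha(x'):=\overline F(y|x')$ satisfies $|\log(\alpha(x')/\alpha)|\le C\eta$. Differentiating the local survival function under the expectation gives
$$\frac1{g_n(\alpha)}=\mathbb E\left[\frac{\alpha(X)}\alpha\,\frac1{g(\alpha(X)|X)}\ \middle|\ X\in B(x,h)\right].$$
The weights $\alpha(X)/\alpha$ have conditional mean 1, and $|g(\alpha(X)|X)-g(\alpha|x)|\le C\eta$ by (A2). ∎

**Proof of Lemma 2** – With $U_{m+1}=1$, the variables $E_i=i\log(U_{i+1}/U_i)$ are independent and standard exponential. By the Komlós–Major–Tusnády theorem [12], one can construct $W$ so that, for all $z>0$,
$$\mathbb P\Big(\max_{j\le m}\Big|\sum_{i\le j}(E_i-1)-W(j)\Big|>C\log m+z\Big)\le Ce^{-cz}.$$
Let $\nu(\alpha)=\#\{i:U_i\le\alpha\}$. Bernstein's inequality at the points $j/m$ and monotonicity show that, with probability $1-O(m^{-2})$,
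$$|\nu(\alpha)-m\alpha|\le C\big(\sqrt{m\alpha\log m}+\log m\big)\quad\text{for all }\alpha.$$
This implies the bound on $mU_k-k$. The bounds on $U_1$ and on the increments of $W$ follow from union bounds. Let $\mathcal G$ be the event on which all these bounds hold and the coupling error is $O(\log m)$.

Summation by parts gives
$$(k-1)H(k)=\sum_{i<k}i\log\frac{q_n(U_i)}{q_n(U_{i+1})}=\gamma\sum_{i<k}E_i+\int_{U_1}^{U_k}\frac{\nu(\alpha)}\alpha\,\delta(\alpha)\,d\alpha.$$
On $\mathcal G$, Lemma 1 and Potter's bounds [4] give $|\delta|\le(\log m)^CA(k)$ on $(0,\max(U_k,k/m)]$. Replacing $\nu(\alpha)/\alpha$ by $m$, and the limits of integration by $0$ and $k/m$, thus costs at most $(\log m)^C\sqrt kA(k)$, with a larger $C$. Replacing $\sum_{i<k}E_i$ by $k+W(k)$ costs $O(\log m)$. The resulting expression is $k\widetilde H(k)$. Since $\widetilde H(k)=O(\log m)$, dividing by $k-1$ proves the lemma. ∎

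**Proof of Lemma 3** – We adapt the classical occupation time computation for the planar Wiener sausage; see Le Gall [14]. For related results on minima of Gaussian processes, see Albin [1].

*Step 1: a moving average representation.* By time inversion, $W(t)/t$ has independent increments, and $d(e^{-s}W(e^s))=e^{-s/2}dB(s)$ for a two-sided Brownian motion $B$. With $\psi(v)=(e^{v/2},e^{-v/2})^\top$, integration by parts gives
$$\Gamma(s):=\begin{pmatrix}e^{s/2}D^0(e^s)\\e^{-s/2}(D^0-aT^0)(e^s)\end{pmatrix}=\int_{s-L}^s\psi(v)\,dB(v).$$
This proves stationarity and the independence property of $\zeta$. The covariance matrix of $\Gamma(0)$ has determinant $a^2/b-L^2>0$. Also $R^0(t)=W(t)/\sqrt t-D^0(t)-bT^0(t)$, where $W(t)$ is independent of $\xi^0(t)$. This proves (i).

On $[0,L]$, the process $\Xi(s)=\Gamma(s)-\Gamma(0)$ has independent increments, with covariance rate
$$\Sigma(s)=\psi(s)\psi(s)^\top+\psi(s-L)\psi(s-L)^\top,\qquad\det\Sigma(s)=a^2/b.$$
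The linear map from $\zeta(s)$ to $\Gamma(s)$ is invertible, is smooth in $s$, and preserves the vertical axis. Constant factors in $\varepsilon$ do not affect $\mathcal L:=\log(1/\varepsilon)$ asymptotically. On $[0,L]$ we may therefore work with $\Gamma$.

*Step 2: the area of the sausage.* Let $\varepsilon\le\ell\le L/4$, and let $\mu$ have Lipschitz constant at most $\varepsilon^{-1/2}$. Let $\sigma_z$ be the first time at which $|z+\Xi+\mu|\le\varepsilon$, and put $\mathcal S=\{z:\sigma_z\le\ell\}$.

Given the path up to $\sigma_z\le\ell$, and for $\varepsilon^2\le t\le\varepsilon$, the position at time $\sigma_z+t$ is Gaussian. Its mean has norm at most $2\sqrt t$ and its covariance is of order $t$. It thus lies in the disc with probability at least $c\varepsilon^2/t$, and the expected time spent in the disc is at least $c\varepsilon^2\mathcal L$. The time spent there during $[0,2\ell]$, integrated over $z$, equals $2\pi\varepsilon^2\ell$. Hence
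$$\mathbb E|\mathcal S|\le C\ell/\mathcal L,\qquad\mathbb E|\mathcal S|^2\le2(\mathbb E|\mathcal S|)^2.\tag{15}$$
The second bound follows by ordering $\sigma_z$ and $\sigma_{z'}$ and applying the strong Markov property at the earlier time.

If $\mu=0$ and $\varepsilon^2\le t\le\ell$, the conditional density on the disc at time $\sigma_z+t$ is $\sqrt b\,(1+O(t+\varepsilon^2/t))/(2\pi at)$. For fixed $t_0\le\ell$, the expected time spent in the disc during $[\sigma_z,\sigma_z+t_0]$ is therefore $\varepsilon^2(\sqrt b\,\mathcal L/a+O(1))$, uniformly. Integrating over $z$ gives
$$\pi\ell\le\mathbb E|\mathcal S|\left(\sqrt b\,\mathcal L/a+O(1)\right),\qquad\mathbb E|\mathcal S|\left(\sqrt b\,\mathcal L/a+O(1)\right)\le\pi(\ell+t_0).$$
Since $t_0$ is arbitrary, $\mathbb E|\mathcal S|\sim\pi a\ell/(\sqrt b\,\mathcal L)$.

*Step 3: short intervals.* Write $\Gamma(0)=G+G'$ with $G=\int_{2\ell-L}^0\psi\,dB$. Then $G$ is independent of $(G',\Xi|_{[0,2\ell]})$. Its density $p_\ell$ is bounded and Lipschitz uniformly in $\ell\le L/4$, and
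$$p_\ell(0)=\frac1{2\pi\sqrt{a^2/b-L^2}}+O(\ell),\qquad\mathbb P\Big(\min_{[0,\ell]}|\Gamma+\mu|\le\varepsilon\Big)=\mathbb E\int_{\mathcal S}p_\ell(z-G')\,dz.$$
Together with (15) and stationarity, this proves (ii).

For $\mu=0$, the variable $\sup_{z\in\mathcal S}|z-G'|$ has $L^2$ norm $O(\sqrt\ell)$. By (15) and the Cauchy–Schwarz inequality, replacing $p_\ell(z-G')$ by $p_\ell(0)$ costs $O(\ell^{3/2}/\mathcal L)$. Thus, for the disc,
$$\mathcal L\ \mathbb P\big(\zeta\text{ visits }\mathcal K_\varepsilon\text{ during }[0,\ell]\big)=\lambda\ell+O(\ell^{3/2})+o(1).\tag{16}$$

For the segment, put $t_1=\varepsilon^2\mathcal L$. Given the past at $\sigma_z$, the process $(z+\Xi(\sigma_z+t_1v))/\sqrt{t_1}$, $0\le v\le1$, starts within $\mathcal L^{-1/2}$ of the origin. Its coordinates are Brownian motions whose variance rates are bounded above and below. With conditional probability tending to 1 uniformly, its first coordinate vanishes at some time and its norm stays below $\mathcal L^{1/2}$.

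The probability that $\Gamma$ visits the disc by time $\ell$, but not $\{0\}\times[-\varepsilon\mathcal L,\varepsilon\mathcal L]$ by time $\ell+t_1$, is therefore $o(\mathbb E|\mathcal S|)=o(1/\mathcal L)$. Since $\log(1/(\varepsilon\mathcal L))\sim\mathcal L$ and $t_1\to0$, the lower bound in (16) holds for the segment. The upper bound holds because the segment lies in the disc.

*Step 4: additivity.* Let $I=[0,\ell]$ and let $I'\subset[\ell+r,\infty)$ be a bounded interval, with $\ell,r\le L/4$. The nondegenerate Gaussian vector $G_r=\int_{\ell-L}^{\ell+r-L}\psi\,dB$ is independent of $(\Gamma(0)-G_r,\Xi|_I,\Gamma|_{I'})$. Integrating it out and using (15),
$$\mathbb P(\text{visits to the disc in both }I\text{ and }I')\le C_r\,\mathbb E\big[|\mathcal S|\,\mathbb I\{\text{visit in }I'\}\big]=O(\mathcal L^{-3/2}).$$
For adjacent intervals, remove a piece of length $r$, at a cost $O(r/\mathcal L)$, and let $r\to0$. Visits in both of two intervals with disjoint interiors thus have probability $o(1/\mathcal L)$.

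Now split any fixed interval into pieces of length $\ell\le L/4$. Apply (16) and Bonferroni's inequalities, and let $\ell\to0$. This proves (iii). ∎
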